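# Gapped Intersection of Three or More Sets: The Optimal Exponent of Sketch Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A phrase query intersects $r$ sets of positions, each shifted by an offset of at most $N$ that is known only at query time. We study how small a sketch of each set can be if the size of this intersection is to be estimated. For two sets, Chen, Qin and Wang keep $O(\sqrt N)$ shifted bottom-$k$ sketches. For $r$ sets, their method needs at least $N^{1-1/r}$ of them. We show that for every fixed $r\ge3$, with shared randomness, the optimal exponent is $1-1/(r-1)$. We first construct sketches of expected size $kN^{1-1/(r-1)}2^{O(\sqrt{\log N})}$ words. They give an unbiased estimate with variance at most $(t+1)n/k$, where $t$ is the answer and $n$ is the largest set size. We then consider any sketch that achieves relative error $\varepsilon$ whenever $t\ge Jn$. We prove that it needs $\Omega(N^{1-1/(r-1)}/(\varepsilon^2J))$ bits, provided that $\varepsilon$ and $J$ are below fixed constants and that $N$ and the universe are large enough. The two bounds match in $N$, $\varepsilon$ and $J$ simultaneously, up to the factor $2^{O(\sqrt{\log N})}$ and the word length.

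**Categories and Subject Descriptors**

H.3.3 [**Information Storage and Retrieval**]: Information Search and Retrieval

**Keywords**

Sketching; Set Intersection Size Estimation; Phrase Queries; Lower Bounds

## 1. INTRODUCTION

The size of a set intersection can be estimated from small samples, because a shared hash function makes all sets sample the same elements. This coordination is lost if the sets are shifted after they have been sketched. Chen, Qin and Wang [4] formulated the resulting problem for two sets, and named it *gapped set intersection size estimation* (GSISE).

In this paper, we consider $r$ sets. Given offsets $a_1,\dots,a_r\in\{0,\dots,N\}$, we want the number $t$ of integers $x$ such that $x+a_i\in S_i$ for every $i$. The applications behind GSISE usually have this form. For example,

- *Phrase Search*: If $S_i$ lists the positions of the $i$-th keyword, then $t$ is the frequency of a phrase, possibly with wildcards. A query planner needs such counts for its intermediate results, and pairwise counts do not determine them.
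- *Event Analysis*: If $S_i$ lists the times of one type of event, then $t$ counts the occurrences of a sequence of events with prescribed delays.

The method of [4] stores shifted copies of a sample, so that some copies line up for every query. For $r$ sets this takes at least $N^{1-1/r}$ copies. The optimality proof in [4] concerns only this framework. It does not say how much space an arbitrary sketch needs.

We determine the exponent of $N$ for every fixed $r\ge3$, and it is smaller than shifted copies allow. Our sketch repeatedly folds each set modulo a random number. Folding commutes with shifts, but it creates false matches. The false matches of one fold are themselves gapped intersections, at offsets that lie on a few lines. Along a line, their counts form a matrix-vector product, and the matrix can be denoised by shrinking its singular values. We can therefore estimate the false matches more accurately than we could estimate a single query directly, and subtract them.

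**Contributions.** Let $n=\max_i|S_i|$. The following results hold for every fixed $r\ge3$, with shared randomness.

- We give an unbiased estimator with variance at most $(t+1)n/k$. For $t\ge1$, this is the order of the variance of bottom-$k$ sketches *without* gaps. The expected sketch size is $kN^{1-1/(r-1)}2^{O(\sqrt{\log N})}$ words (Theorem 2).
- We prove that relative error $\varepsilon$ on all queries with $t\ge Jn$ requires $\Omega(N^{1-1/(r-1)}/(\varepsilon^2J))$ bits, for arbitrary sketches (Theorem 3). This assumes $\varepsilon\le1/200$, $J\le2^{-r-2}$, $N\ge2^{r-1}$, and a universe of size at least $N/(\varepsilon^2J)$. Taking $k=6/(\varepsilon^2J)$ in Theorem 2 matches it, up to $2^{O(\sqrt{\log N})}$ and the word length.

In particular, the overhead $\sqrt N$ that [4] spends on pairs is, up to $N^{o(1)}$ and the word length, both sufficient and necessary for triples.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 gives the definitions and the tools that we cite. Section 4 presents the estimation method and the lower bound. Section 5 describes applications, and Section 6 concludes.

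## 2. RELATED WORKS

**Set intersection size estimation.** Bottom-$k$ sketches [5] estimate intersections without gaps. Pagh, Stöckel and Woodruff [15] proved nearly matching upper and lower bounds in that setting, for any number of sets. Gaps were introduced in [4], whose construction we discuss in Section 4.1.

**Sketching under shifts.** Crouch and McGregor [6] and Golan et al. [12] gave sketches of square-root size for the Hamming distance of two strings under all cyclic shifts. Uznański [18] recently went below square-root space for streaming Hamming distances, using Fourier samples and a hierarchy of random moduli. These results compare two strings. We are not aware of an earlier sketch that improves on the exponent $1-1/r$ for any $r\ge3$.

**Lower bounds.** The closest lower bound is due to Gavinsky [10]. He showed that predicting the noisy XOR of two length-$N$ strings under a random cyclic shift requires $\Omega(\sqrt N)$ bits of information about them. Our hard instance also uses a shifted XOR, and our case of three sets at constant accuracy is close to his result. Our proof treats any fixed number of strings and gives the joint dependence on $\varepsilon$ and $J$. It includes a reconstruction step in the style of Dinur and Nissim [7].

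**Techniques.** We use the signed counters of Alon, Matias and Szegedy [1], and singular value thresholding as in matrix estimation [3, 13]. Folding has been used for shift finding [2], and random roots of unity for counting patterns in streams [14]. The sampling scheme of Section 4.3 follows multilevel Monte Carlo [11] and its unbiased variant [16].

## 3. PRELIMINARIES

This section defines the problem, states three known inequalities, and fixes the notation.

### 3.1 Problem Definition

Write $[v]=\{0,\dots,v-1\}$. Throughout, $r\ge3$ is fixed, $m=r-1$, and hidden constants may depend on $r$. The universe is $[U]$, and $2\le N\le U$. A word has $O(\log U)$ bits.

DEFINITION 1 ($r$-WAY GSISE). *A sketching scheme maps each $S\subseteq[U]$ to a string $sk(S)$, using a random string shared by all sets. Given the random string, $sk(S_1),\dots,sk(S_r)$ and $a\in\{0,\dots,N\}^r$, it estimates*
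$$t=\bigl|\{x\in\mathbb Z: x+a_i\in S_i\text{ for all }i\}\bigr|.$$
*The size of a sketch is its expected length in a prefix-free encoding.*

As with the random hash function of a bottom-$k$ sketch, the shared string is not counted in the size. The sets and the query do not depend on it.

EXAMPLE 1. *In the text "to be or not to be", the keywords "to", "be" and "not" have $S_1=\{0,4\}$, $S_2=\{1,5\}$ and $S_3=\{3\}$. The phrase "to be ∗ not" has $a=(0,1,3)$ and $t=1$.*

**Discussions.** The sets need not be distinct. A query on fewer than $r$ sets is answered by repeating one set with the same offset.

For finitely supported functions $f_1,\dots,f_r:\mathbb Z\to\mathbb C$, put
$$\Lambda_f(a)=\sum_{x\in\mathbb Z}\prod_{i=1}^rf_i(x+a_i).$$
For indicator functions, $\Lambda_f(a)=t$. Adding the same integer to all offsets does not change $\Lambda_f$. In Sections 4.2 and 4.3 we therefore take $a_1=0$ and allow negative offsets.

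### 3.2 Sums with Random Signs

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. Let $\sigma_y,\sigma'_y$ be independent uniform signs, and let $C$ be an absolute constant. All scalars and matrices below may be complex.

**(F1) Maximal inequality.** Hoeffding's inequality and a union bound give
$$\mathbf E\max_{z\in[v]}\Bigl|\sum_y\sigma_yc_{zy}\Bigr|^2\le C\log(2v)\max_z\sum_y|c_{zy}|^2.$$

**(F2) Decoupling** [8; 9, Theorem 8.11]. For matrices $A_{zy}$,
$$\mathbf E\Bigl\|\sum_{z\ne y}\sigma_z\sigma_yA_{zy}\Bigr\|^2\le16\,\mathbf E\Bigl\|\sum_{z\ne y}\sigma_z\sigma'_yA_{zy}\Bigr\|^2.$$

**(F3) Matrix Khintchine inequality** [17, Section 4.1]. For matrices $A_z$ with at most $v$ rows and at most $v$ columns,
$$\mathbf E\Bigl\|\sum_z\sigma_zA_z\Bigr\|^2\le C\log(2v)\max\Bigl\{\Bigl\|\sum_zA_zA_z^*\Bigr\|,\Bigl\|\sum_zA_z^*A_z\Bigr\|\Bigr\}.$$

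### 3.3 Notations

Table 1 collects the main symbols. Logarithms and entropies are in base 2. Running times count arithmetic operations, with cubic cost for a singular value decomposition.

Table 1: Summary of Notations

| Symbol | Explanation |
|---|---|
| $r$, $m$ | number of sets; $m=r-1$ |
| $N$, $U$ | maximum offset; universe size |
| $t$, $n$ | gapped intersection size; largest set size |
| $\lambda$ | compression parameter; a counter covers energy about $\lambda^2$ |
| $\tilde f$ | reconstruction of $f$ from its interval sketch |
| $q$ | maximum number of segments added in one fold |

## 4. ESTIMATION METHODS FOR MULTI-WAY GAPPED INTERSECTION SIZE

Section 4.1 explains the limit of shifted copies. Section 4.2 obtains an additive guarantee for sets in one window, and Section 4.3 turns it into the variance guarantee for arbitrary sets. Section 4.4 proves the lower bound, and Section 4.5 treats range gaps.

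### 4.1 A Baseline Method for Point Estimation

The method of [4] fixes a set $I$ of shifts, and stores a bottom-$k$ sketch of $S+s$ for every $s\in I$. It can answer a query $a$ if there are $s_1,\dots,s_r\in I$ with $s_1+a_1=\dots=s_r+a_r$. There are $(N+1)^{r-1}$ queries with $a_1=0$, and each tuple in $I^r$ serves at most one of them. Hence $|I|\ge N^{1-1/r}$, however $I$ is chosen.

### 4.2 Improved Estimation within One Window

#### 4.2.1 Interval Sketches

Let $\lambda\ge1$, and let $f$ be supported in $[v]$ with $\|f\|_\infty\le\lambda$. Scan $[v]$ from the left, and close the current interval as soon as its energy $\sum|f(y)|^2$ reaches $\lambda^2$. Every interval has energy at most $2\lambda^2$. The number $\kappa(f)$ of intervals therefore satisfies
$$\frac{\|f\|_2^2}{2\lambda^2}\le\kappa(f)\le1+\frac{\|f\|_2^2}{\lambda^2}.\tag{1}$$

The **interval sketch** stores the endpoints of each interval $I$ and the counter $C_I=\sum_{y\in I}\sigma_yf(y)$, where the signs come from the shared string. Let $I(x)$ be the interval containing $x$. We reconstruct $\tilde f(x)=\sigma_xC_{I(x)}$ for $x\in[v]$, and put $\tilde f=0$ elsewhere.

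In Lemmas 1 and 2, the functions $f_1,\dots,f_r$ are supported in $[v]$, bounded by $\lambda$, and sketched with independent signs. Also, $D$ is a set of at most $v$ integers, and $\lesssim$ hides a factor $O(\log^{O(1)}(2v))$. A tilde on a product means that each $f_i$ is replaced by $\tilde f_i$.

LEMMA 1. *Let $P\subseteq\{1,\dots,r\}$ and $a,c\in\mathbb Z^r$.*

*(a) Let $\phi(x)=\prod_{i\in P}f_i(x+a_i)$. For every fixed matrix $A$ with columns indexed by $x$,*
$$\mathbf E\|A(\tilde\phi-\phi)\|_2^2\lesssim\lambda^{2|P|}\|A\|_F^2.$$

*(b) Suppose $c_i\ne0$ for all $i\in P$. Let $M(d,x)=\prod_{i\in P}f_i(x+a_i+c_id)$ for $d\in D$ and $x\in[v]$. Then*
$$\mathbf E\|\tilde M-M\|^2\lesssim v\lambda^{2|P|}.$$

PROOF. We first consider one function $f$. Its error is
$$e(z)=\tilde f(z)-f(z)=\sigma_z\sum_{y\in I(z)\setminus\{z\}}\sigma_yf(y).$$
The products $\sigma_z\sigma_y$ with $z<y$ are orthonormal. So, for any fixed vector $\psi$,
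$$\mathbf E\Bigl|\sum_z\psi(z)e(z)\Bigr|^2=\sum_I\sum_{\substack{z,y\in I\\z<y}}|\psi(z)f(y)+\psi(y)f(z)|^2\le4\lambda^2\|\psi\|_2^2.\tag{2}$$

Next fix a $D\times[v]$ matrix $G$, and integers $a'$ and $c'\ne0$. Let $A_z$ keep the entries of $G$ with $x+a'+c'd=z$, and be zero elsewhere. Then $\sum_ze(z)A_z$ has entries $G(d,x)e(x+a'+c'd)$.

Since $c'\ne0$, each $A_z$ has at most one nonzero entry in each row and each column. Thus $A_zA_z^*$ and $A_z^*A_z$ are diagonal. The $A_z$ have disjoint supports, so the entries of $\sum_zA_zA_z^*$ and $\sum_zA_z^*A_z$ are at most $v\|G\|_\infty^2$.

Put $e'(z)=\sum_{y\in I(z)\setminus\{z\}}\sigma'_yf(y)$. Applying (F2), then (F3) with $\sigma'$ fixed, and then (F1), we get
$$\mathbf E\Bigl\|\sum_ze(z)A_z\Bigr\|^2\le16\,\mathbf E\Bigl\|\sum_z\sigma_ze'(z)A_z\Bigr\|^2\lesssim v\|G\|_\infty^2\,\mathbf E\|e'\|_\infty^2\lesssim v\lambda^2\|G\|_\infty^2.\tag{3}$$

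For a product, replace the factors one at a time. This writes $\tilde\phi-\phi$, or $\tilde M-M$, as a sum of $|P|$ terms. Each term is an entrywise product of one shifted error $e_i$ and an array $G$ that is independent of the signs of $f_i$. The array $G$ is a product of $|P|-1$ factors of the form $f_j$ or $\tilde f_j$.

By (F1), $\mathbf E\|\tilde f_j\|_\infty^2\lesssim\lambda^2$. By independence, $\mathbf E\|G\|_\infty^2\lesssim\lambda^{2(|P|-1)}$. Now condition on $G$. Applying (2) to each row of $A$, multiplied entrywise by $G$, gives (a). Applying (3) gives (b). □

#### 4.2.2 Estimation along a Line

Substituting $\tilde f_i$ for $f_i$ in $\Lambda_f(a)$ typically gives squared error of order $v\lambda^{2r}$. The next lemma saves a factor $\lambda^2$, on average over a line of offsets. This saving is the source of the improved exponent.

LEMMA 2. *Let $a,c\in\mathbb Z^r$ with $a_1=c_1=0$ and $c\ne0$. Let $W=\lambda^2+\sum_i\|f_i\|_2^2$. From the interval sketches one can compute a vector $(\hat\Lambda(d))_{d\in D}$ such that*
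$$\mathbf E\sum_{d\in D}|\hat\Lambda(d)-\Lambda_f(a+dc)|^2\lesssim vW\lambda^{2m}.$$

PROOF. Let $P=\{i:c_i=0\}$, and let $Q$ be its complement. Both are nonempty. For $d\in D$ and $x\in[v]$, define
$$\phi(x)=\prod_{i\in P}f_i(x+a_i),\qquad M(d,x)=\prod_{i\in Q}f_i(x+a_i+c_id).$$
Then $(M\phi)(d)=\Lambda_f(a+dc)$, and $\|\phi\|_2^2\le W\lambda^{2(|P|-1)}$.

Pick $i_0\in Q$ and let $R^2=2v\lambda^{2|Q|}\kappa(f_{i_0})$, which can be read from the sketch. Each row of $M$ has squared norm at most $\lambda^{2(|Q|-1)}\|f_{i_0}\|_2^2$. Hence (1) gives
$$\|M\|_F^2\le R^2\le2vW\lambda^{2(|Q|-1)}.$$

Form $\hat M$ from $\tilde M$ by replacing each singular value $s$ with $\max(s-\tau,0)$. Here $\tau\ge0$ is the smallest value for which $\|\hat M\|_F\le R$. By Weyl's inequality, corresponding singular values of $M$ and $\tilde M$ differ by at most $\|\tilde M-M\|$. Therefore $\tau\le\|\tilde M-M\|$, and
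$$\|\hat M-M\|\le2\|\tilde M-M\|.$$

We return $\hat\Lambda=\hat M\tilde\phi$. Its error is
$$\hat M(\tilde\phi-\phi)+(\hat M-M)\phi.$$
The matrix $\hat M$ is independent of $\tilde\phi$, because $P$ and $Q$ are disjoint. By Lemma 1(a), the first term has expected squared norm $\lesssim\lambda^{2|P|}R^2$. By Lemma 1(b), the second has expected squared norm $\lesssim v\lambda^{2|Q|}\|\phi\|_2^2$. Since $|P|+|Q|-1=m$, both are $\lesssim vW\lambda^{2m}$. □

#### 4.2.3 Folding

Lemma 2 is accurate at a random point of a line, whereas our query is fixed. Folding expresses a fixed query through random points of lines and a few queries on shorter functions.

Let $f$ be supported in $[v]$. Let $d\ge v/q$ be an integer, and let $\omega$ be a $q$-th root of unity. The **fold** of $f$ is the function
$$g(y)=\sum_{s=0}^{q-1}\omega^sf(y+sd)\quad(y\in[d]),\qquad g=0\text{ outside }[d].$$
Clearly $\|g\|_\infty\le q\|f\|_\infty$. If $\omega$ is uniform, its powers $\omega^0,\dots,\omega^{q-1}$ are orthonormal, so $\mathbf E\|g\|_2^2=\|f\|_2^2$.

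From now on, $c$ ranges over vectors in $\mathbb Z^r$ with $c_1=0$, and $\omega^c=\prod_i\omega_i^{c_i}$.

LEMMA 3. *Let $g_i$ be the fold of $f_i$ with parameters $d$ and $\omega_i$, where $\prod_i\omega_i=1$. If $a_1=0$ and $\|a\|_\infty<v$, then*
$$\Lambda_f(a)=\sum_{c:\ \|a+dc\|_\infty<d}\omega^c\Lambda_g(a+dc)\ -\sum_{c:\ 0<\|c\|_\infty<2q}\omega^c\Lambda_f(a+dc).\tag{4}$$
*The first sum has at most $2^m$ terms, and the second has at most $(4q)^m$.*

PROOF. For $y\in\mathbb Z$, let $F_i(y)=\sum_{s\in\mathbb Z}\omega_i^sf_i(y+sd)$. Expand the product below, with index $s_i$ in the $i$-th factor, and substitute $x=y+s_1d$ and $c_i=s_i-s_1$. Since $\prod_i\omega_i=1$,
$$\sum_{y\in[d]}\prod_iF_i(y+a_i)=\sum_c\omega^c\Lambda_f(a+dc).$$

The function $F_i$ is determined by two properties: it equals $g_i$ on $[d]$, and $F_i(y+d)=\omega_i^{-1}F_i(y)$. Both still hold if $F_i$ is built from $g_i$ instead of $f_i$. Consequently,
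$$\sum_c\omega^c\Lambda_f(a+dc)=\sum_c\omega^c\Lambda_g(a+dc).$$
A nonzero term on the left needs $\|a+dc\|_\infty<v$, and so $\|c\|_\infty<2v/d\le2q$. A nonzero term on the right needs $\|a+dc\|_\infty<d$, which leaves at most two values for each $c_i$. Isolating $c=0$ on the left gives (4). □

#### 4.2.4 The Folded Sketch

Let $S_1,\dots,S_r\subseteq[v]$ with $v\ge2$. Put
$$\ell=\lceil\sqrt{\log v}\,\rceil,\qquad q=2^{\ell+1},\qquad v_j=2^{\ell(\ell-j)}\quad(0\le j\le\ell).$$
Then $v_0\ge v$ and $v_\ell=1$. For $j<\ell$, let $D_j$ be the set of integers in $(v_{j+1}/2,\,v_{j+1}]$. Both $|D_j|$ and every element of $D_j$ are at least $v_j/q$.

For each $j<\ell$, the shared string supplies a uniform $d_j\in D_j$. It also supplies a uniform tuple $\omega_j=(\omega_{j,1},\dots,\omega_{j,r})$ of $q$-th roots of unity with product 1. These choices are independent, and each $\omega_{j,i}$ by itself is uniform.

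Let $f_i^0$ be the indicator function of $S_i$. For $j=0,\dots,\ell-1$, do the following.

1. Fold $f_i^j$ with parameters $d_j$ and $\omega_{j,i}$, obtaining $g_i^{j+1}$.
2. Write $g_i^{j+1}=h_i^{j+1}+f_i^{j+1}$, where the *heavy part* $h_i^{j+1}$ consists of the entries of modulus greater than $\lambda$.

Thus $f_i^j$ is supported in $[v_j]$ and bounded by $\lambda$, while $h_i^j$ is bounded by $q\lambda$. The **folded sketch** of $S_i$ for position $i$ stores the nonzero entries of every $h_i^j$, and an interval sketch of every $f_i^j$. Each pair $(i,j)$ uses fresh signs.

Expanding the products gives
$$\Lambda_{g^j}(a)-\Lambda_{f^j}(a)=\sum_{\emptyset\ne P\subseteq\{1,\dots,r\}}\ \sum_x\ \prod_{i\in P}h_i^j(x+a_i)\prod_{i\notin P}f_i^j(x+a_i).\tag{5}$$
Let $\mathsf{Heavy}(j,a)$ be the right-hand side with each $f_i^j$ replaced by $\tilde f_i^j$. Algorithm 1 evaluates (4) recursively.

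> **Algorithm 1:** $\mathsf{Estimate}(j,a)$
>
> **Input:** a level $j$, and offsets $a$ with $a_1=0$.
> **Output:** an estimate of $\Lambda_{f^j}(a)$.
>
> 1. **If** $\|a\|_\infty\ge v_j$, **return** $0$.
> 2. **If** $j=\ell$, **return** $\prod_i\tilde f_i^\ell(0)$.
> 3. **For each** $c$ with $\|a+d_jc\|_\infty<d_j$, set $G_c\leftarrow\mathsf{Estimate}(j+1,a+d_jc)+\mathsf{Heavy}(j+1,a+d_jc)$.
> 4. **For each** $c$ with $0<\|c\|_\infty<2q$, apply Lemma 2 to $f^j,a,c,D_j$, and set $L_c\leftarrow\hat\Lambda(d_j)$.
> 5. **Return** $\sum_c\omega_j^cG_c-\sum_c\omega_j^cL_c$.

THEOREM 1. *There is $\Gamma=2^{O(\sqrt{\log v})}$, with $\Gamma\ge1$, such that the following holds for all $\lambda\ge1$ and $S_1,\dots,S_r\subseteq[v]$. The folded sketch of $S_i$ has expected size at most $\Gamma(1+|S_i|/\lambda^2)$ bits. For every $a\in\mathbb Z^r$ with $a_1=0$, the real part $\hat t$ of $\mathsf{Estimate}(0,a)$ satisfies*
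$$\bigl(\mathbf E(\hat t-t)^2\bigr)^{1/2}\le\Gamma\lambda^m\Bigl(\lambda^2+\sum_i|S_i|\Bigr)^{1/2}.$$
*Sketching and estimation take time polynomial in $v$.*

PROOF. *Size.* Folding preserves energy in expectation, and $\|g_i^j\|_2^2=\|h_i^j\|_2^2+\|f_i^j\|_2^2$. Set $h_i^0=0$. By induction,
$$\mathbf E\bigl(\|h_i^j\|_2^2+\|f_i^j\|_2^2\bigr)\le|S_i|.\tag{6}$$
The heavy part has at most $\|h_i^j\|_2^2/\lambda^2$ nonzero entries. With (1), it follows that each level stores at most $1+|S_i|/\lambda^2$ entries and counters in expectation.

Each stored number is an integer combination of the $q$-th roots of unity, with coefficients of absolute value at most $v$. It can be stored exactly, together with its location, in $O(q\ell^2)$ bits. This proves the size bound.

*Error.* Let $\mathcal R_j$ denote the folding choices $(d_s,\omega_s)_{s<j}$. They determine $f^j$ and $h^j$, and all signs are independent of them. Let $\eta_j$ be the supremum of the root mean square of
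$$\mathsf{Estimate}(j,a)-\Lambda_{f^j}(a)$$
over all offset vectors $a$ that are functions of $\mathcal R_j$. Since $v_\ell=1$, we have $\tilde f_i^\ell=f_i^\ell$ and $\eta_\ell=0$.

Put $W_0=\lambda^2+\sum_i|S_i|$. By (4) and (5), the error at a level $j<\ell$ has three sources.

- *Line estimates.* Given $\mathcal R_j$, the number $d_j$ is uniform in $D_j$ and independent of the vector $\hat\Lambda$. By Lemma 2 and (6), each $L_c$ has mean square error at most $\ell^{O(1)}\cdot O(v_j/|D_j|)\cdot W_0\lambda^{2m}$. Here $v_j/|D_j|\le q$, and there are at most $(4q)^m$ such terms.
- *Heavy terms.* Condition on $\mathcal R_{j+1}$, and let $a'=a+d_jc$. For a set $P$ in (5) and any $i_0\in P$, the row vector $\bigl(\prod_{i\in P}h_i^{j+1}(x+a'_i)\bigr)_x$ has squared norm at most $(q\lambda)^{2(|P|-1)}\|h_{i_0}^{j+1}\|_2^2$. Apply Lemma 1(a) to the other $r-|P|$ factors, and then (6). The mean square error is at most $\ell^{O(1)}\cdot O(q^{2m})\cdot W_0\lambda^{2m}$. There are at most $2^{m+r}$ such terms.
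- *Recursive calls.* There are at most $2^m$ calls. When they are listed in a fixed order, their offsets are functions of $\mathcal R_{j+1}$. Each contributes root mean square error at most $\eta_{j+1}$.

All coefficients $\omega_j^c$ have modulus 1. The triangle inequality in $L^2$, which needs no independence between the terms, gives
$$\eta_j\le2^m\eta_{j+1}+2^{O(\ell)}\lambda^m\sqrt{W_0}.$$
Hence $\eta_0\le2^{O(\ell)}\lambda^m\sqrt{W_0}$. Taking the real part does not increase the error.

*Time.* There are $2^{O(\ell)}$ calls and line estimates in total. All vectors and matrices have dimensions at most $v_0\le v\,2^{O(\ell)}$. □

For example, let $r=3$ and $\lambda^2=\sqrt v/(100\Gamma)$, with $v$ large. Sketches of $v^{1/2+o(1)}$ bits then give root mean square error at most $v/50$ for every shifted triple intersection.

### 4.3 Improved Point Estimation

Theorem 1 has an additive error that does not decrease with $t$. To obtain the bottom-$k$ variance, we cut the universe into blocks, and keep coarse sketches of many blocks and fine sketches of few.

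THEOREM 2. *For every fixed $r\ge3$ and every $k\ge1$, there is a scheme for $r$-way GSISE whose sketches have expected size*
$$k\,N^{1-1/(r-1)}\,2^{O(\sqrt{\log N})}\ \text{words},$$
*and whose estimate satisfies*
$$\mathbf E\,\hat t=t,\qquad\mathbf{Var}\,\hat t\le\frac{(t+1)n}{k},\qquad\text{where }n=\max_i|S_i|.$$
*A nonempty set $S$ is sketched in expected time $|S|\cdot\mathrm{poly}(N,\log U)$. A query takes expected time $k\cdot\mathrm{poly}(N,\log U)$.*

PROOF. Each sketch includes $|S|$, and we return 0 if some set is empty. Normalize the query so that $a_1=0$ and $|a_i|\le N$.

*Pieces.* For an integer $0\le b<U/N$, define the piece of $S$ for block $b$ and position $i$ as
$$S\cap[bN,(b+1)N)\ \text{ if }i=1,\qquad S\cap[(b-1)N,(b+2)N)\ \text{ if }i>1.$$
After a common translation, the pieces for one block lie in $[3N]$. Let $t_b$ be the gapped intersection size of the pieces for block $b$, where $S_i$ is taken in position $i$. Then $t=\sum_bt_b$. Moreover, $t_b$ is at most $N$, and at most the size of each piece.

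*Records.* Let $\Gamma$ be given by Theorem 1 for $v=3N$. For each power of two $u$ with $1\le u\le N$, define $\lambda_u$ by
$$\lambda_u^m=\frac{u}{4\Gamma\sqrt{rN}}.$$
A piece of size $w$ has a *record of level $u$* if and only if $w\ge u$. If $\lambda_u<1$, the record is the piece itself. Otherwise, it consists of $O(\log U)$ independent folded sketches with parameter $\lambda_u$. Every record is labelled with $(i,b,u)$.

We claim that
$$u\cdot(\text{expected size of the record in words})\le w\,N^{1-1/m}\,2^{O(\sqrt{\log N})}.\tag{7}$$
If $\lambda_u<1$, then $u<4\Gamma\sqrt{rN}$, and (7) follows from $\sqrt N\le N^{1-1/m}$. Otherwise the left-hand side is $O(\Gamma)(u+uw/\lambda_u^2)$. In that case $u\le w$, and
$$u/\lambda_u^2=u^{1-2/m}(16\Gamma^2rN)^{1/m}\le(16\Gamma^2r)^{1/m}N^{1-1/m}.$$
Both cases use $m\ge2$.

*The sketch.* Draw shared uniform numbers $\xi_b\in[0,1]$, independent of each other and of the folded sketches. The sketch of $S$ keeps a record of block $b$ and level $u$, for any position, exactly when
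$$\xi_b\le1000\,ku/|S|.$$
For each position, the piece sizes sum to at most $3|S|$. Summing (7) over blocks, positions and the $O(\log N)$ levels gives the stated size. Since $u\le w$ for every record, the expected number of records kept is $O(k\log N)$.

*Block estimates.* We define numbers $Z_{b,u}$ from all the records, whether they are kept or not. Put $Z_{b,1}=t_b$. This is determined by the records of level 1, because $\lambda_1<1$ and only an empty piece has no such record.

Now let $u\ge2$. If $u>N$, or if one of the $r$ pieces has no record of level $u$, put $Z_{b,u}=0$. In both cases $t_b<u$. Otherwise let $\hat t_{b,u}$ be $t_b$ when the records are explicit, and the median of the estimates from Theorem 1 when they are not. Put
$$Z_{b,u}=\begin{cases}\hat t_{b,u}&\text{if }2u\le\hat t_{b,u}\le2N,\\0&\text{otherwise.}\end{cases}$$

Since $\lambda_u^2\le N$ and each piece has at most $3N$ elements, one folded estimate has root mean square error at most $\Gamma\lambda_u^m\sqrt{4rN}=u/2$. By Markov's inequality, it is within $u$ of $t_b$ with probability at least $3/4$. We take enough copies that the median fails with probability at most $U^{-5}$.

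There are at most $2U$ pairs $(b,u)$ with $u\le N$. So the event $\mathcal G$ that no median fails has probability at least $1-2U^{-4}$. On $\mathcal G$, we have $|Z_{b,u}-t_b|\le3u$ for all $b$ and $u$, and $Z_{b,u}=0$ whenever $t_b<u$. The differences $\Delta_{b,u}=Z_{b,u}-Z_{b,2u}$ therefore satisfy
$$|\Delta_{b,u}|\le9u\cdot\mathbf 1[u\le t_b]\quad\text{on }\mathcal G.\tag{8}$$
On every outcome, $|\Delta_{b,u}|\le2N$ and $\sum_{u\le N}\Delta_{b,u}=t_b$.

*The estimator.* Let $p=1000k/n$ and $p_u=\min(1,pu)$. We return
$$\hat t=\sum_b\sum_{u\le N}\frac{\mathbf 1[\xi_b\le p_u]}{p_u}\,\Delta_{b,u}.$$
If $\xi_b\le p_u$, then all existing records of block $b$ at levels $u$ and $2u$ are kept, because $|S_i|\le n$. So $\hat t$ can be computed from the sketches. Only blocks that occur in $sk(S_1)$ contribute. Together with Theorem 1, this gives the time bounds.

Condition on the randomness of the folded sketches. The conditional mean of $\hat t$ is $\sum_{b,u}\Delta_{b,u}=t$. Hence $\hat t$ is unbiased, and its variance is the expectation of its conditional variance.

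Under this conditioning, different blocks are independent. The variable $\mathbf 1[\xi_b\le p_u]/p_u$ has standard deviation at most $(pu)^{-1/2}$. On $\mathcal G$, by (8), the contribution of block $b$ has standard deviation at most
$$\sum_{u\le t_b}9\sqrt{u/p}\le31\sqrt{t_b/p},$$
where $u$ runs over powers of two. So the conditional variance on $\mathcal G$ is at most $961t/p$.

Outside $\mathcal G$, each block has standard deviation at most $7N/\sqrt p$, so the conditional variance is at most $98U^2/p$. Altogether,
$$\mathbf{Var}\,\hat t\le\frac{961t+196U^{-2}}{p}\le\frac{(t+1)n}{k}.\qquad\square$$

COROLLARY 1. *Let $\varepsilon,J\in(0,1]$. Sketches of expected size $N^{1-1/(r-1)}2^{O(\sqrt{\log N})}/(\varepsilon^2J)$ words give $|\hat t-t|\le\varepsilon t$ with probability at least $2/3$, for every query with $t\ge Jn$.*

PROOF. Take $k=6/(\varepsilon^2J)$. If $n>0$, then $t\ge1$, and the variance is at most $2tn/k\le\varepsilon^2t^2/3$. Apply Chebyshev's inequality. □

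### 4.4 Space Optimality

We now prove a lower bound that makes no assumption on the form of the sketch or on the running time.

THEOREM 3. *Fix $r\ge3$. Let $N\ge2^{r-1}$, $0<\varepsilon\le1/200$, $0<J\le2^{-r-2}$ and $U\ge N/(\varepsilon^2J)$. Suppose a scheme gives $|\hat t-t|\le\varepsilon t$ with probability at least $2/3$ for every query with $t\ge Jn$. Then some set has a sketch of expected size*
$$\Omega\!\left(\frac{N^{1-1/(r-1)}}{\varepsilon^2J}\right)\ \text{bits}.$$
*This holds even if the estimator is given $S_r$ in full.*

PROOF. By taking the median of a constant number of copies, we may assume that the failure probability is at most $0.005$. Let $s$ bound the expected size of the resulting sketches, and let $\rho$ denote all randomness of the scheme. Put
$$L=\lfloor N/2^m\rfloor,\qquad\gamma=\Bigl\lfloor\frac1{400\varepsilon^2}\Bigr\rfloor\ge100,\qquad B=\Bigl\lfloor\frac{\gamma}{2^{m+2}J}\Bigr\rfloor\ge2\gamma.$$

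Choose the following independently and uniformly:

- sign matrices $X_1,\dots,X_m\in\{\pm1\}^{[B]\times[2L]}$;
- shifts $\alpha_1,\dots,\alpha_m\in[L]$;
- a set $T\subseteq[B]$ of $\gamma$ rows, and signs $z=(z_b)_{b\in T}$.

For $b\in T$ and $j\in[L]$, define
$$\Pi_b(j)=\prod_{i=1}^mX_i(b,j+\alpha_i),\qquad Y_b(j)=z_b\Pi_b(j).$$

Fix a bijection $\mathrm{ind}:\{\pm1\}^m\to[2^m]$. Identify a triple $(b,j,\nu)\in[B]\times[2L]\times\{\pm1\}^m$ with the integer $(2Lb+j)2^m+\mathrm{ind}(\nu)$. This integer is less than $2BN\le U$. For $i\le m$, let
$$S_i=\{(b,j,\nu):\nu_i=X_i(b,j)\}.$$
Call $\mathcal V=(\rho,T,\alpha,Y,sk(S_1),\dots,sk(S_m))$ the *view*. Writing $\mathrm H$ for entropy, we prove two propositions.

- Proposition (a): $\gamma-\mathrm H(z\mid\mathcal V)\ge\gamma/20$.
- Proposition (b): $\gamma-\mathrm H(z\mid\mathcal V)\le4\gamma s/(BL^{1-1/m})$.

Together they give $s\ge BL^{1-1/m}/80$, which is the theorem.

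**Proof of Proposition (a).** For any $\theta\in\{\pm1\}^T$, the view determines the set
$$S_r=\Bigl\{(b,j,\nu):b\in T,\ j\in[L],\ \textstyle\prod_i\nu_i=\theta_bY_b(j)\Bigr\}.$$
Use the offsets $a_i=2^m\alpha_i\le N$ for $i\le m$, and $a_r=0$. The largest set size is $n=2^mBL$.

For $b\in T$ and $j\in[L]$, exactly one $\nu$ satisfies $(b,j+\alpha_i,\nu)\in S_i$ for all $i\le m$. The product of its coordinates is $\Pi_b(j)$. Thus $(b,j,\nu)\in S_r$ exactly when $\theta_bz_b=1$, and
$$t=L\,(\gamma+\langle\theta,z\rangle)/2.$$

For uniform $\theta$, Hoeffding's inequality gives $t\ge L\gamma/4\ge Jn$, except with probability $e^{-\gamma/8}<0.005$. Let $E(\theta)=2\hat t/L-\gamma$. The function $E$ is determined by the view. With probability at least $0.99$ over all choices, including $\theta$,
$$|E(\theta)-\langle\theta,z\rangle|\le2\varepsilon\gamma\le\sqrt\gamma/10.$$
Call $z'\in\{\pm1\}^T$ *consistent* with the view if $|E(\theta)-\langle\theta,z'\rangle|\le\sqrt\gamma/10$ for at least $90\%$ of all $\theta$. By Markov's inequality, $z$ is consistent with probability at least $0.9$.

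Two consistent vectors $z',z''$ satisfy $|\langle\theta,z'-z''\rangle|\le\sqrt\gamma/5$ for at least $80\%$ of all $\theta$. Suppose they differ in $\Delta\ge\gamma/4$ coordinates. Then $\langle\theta,z'-z''\rangle=2\Sigma$, where $\Sigma$ is a sum of $\Delta$ independent signs. Since $\mathbf E\Sigma^4\le3\Delta^2$, the Paley–Zygmund inequality gives
$$\Pr[\Sigma^2\ge\Delta/16]\ge(15/16)^2/3>0.29.$$
On this event $|2\Sigma|\ge\sqrt\gamma/4$, which is a contradiction.

So all consistent vectors lie in one Hamming ball of radius $\gamma/4$, which has at most $2^{0.82\gamma}$ points. Conditioning on whether $z$ is consistent gives
$$\mathrm H(z\mid\mathcal V)\le1+0.82\gamma+0.1\gamma\le0.95\gamma.$$

**Proof of Proposition (b).** Fix $\rho$ and $T$ for now, so that $sk(S_i)$ is a function of $X_i$. Fix $b\in T$. Let $\mathcal F_i$ consist of $sk(S_i)$ and the rows of $X_i$ indexed by $T\setminus\{b\}$, and let $\mathcal F=(\mathcal F_1,\dots,\mathcal F_m)$. Writing $\mathrm I$ for mutual information, define
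$$s_{i,b}=\mathrm I\bigl(X_i(b,\cdot);\mathcal F_i\bigr),\qquad\beta_i(j)=\mathbf E\bigl[X_i(b,j)\mid\mathcal F_i,\ X_i(b,0),\dots,X_i(b,j-1)\bigr].$$
A sign with mean $\beta$ has entropy between $1-\beta^2$ and $1-\beta^2/2$. The chain rule therefore gives
$$\sum_{j\in[2L]}\mathbf E\,\beta_i(j)^2\le2s_{i,b}.\tag{9}$$

Fix $\alpha$ and $j\in[L]$. Condition on $\mathcal F$ and, for each $i$, on the entries of row $b$ of $X_i$ before column $j+\alpha_i$. This determines $\Pi_b(0),\dots,\Pi_b(j-1)$. Each part of the conditioning concerns only one $X_i$, so the matrices remain independent. Hence $\Pi_b(j)$ has conditional mean $\prod_i\beta_i(j+\alpha_i)$.

The variables $\beta_i(j+\alpha_i)$ are themselves independent, as functions of different matrices. Since conditioning does not increase entropy, for fixed $\alpha$ we obtain
$$L-\mathrm H(\Pi_b\mid\mathcal F)\le\sum_{j\in[L]}\prod_{i=1}^m\mathbf E\,\beta_i(j+\alpha_i)^2.$$
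Averaging over the independent shifts, and using (9),
$$L-\mathrm H(\Pi_b\mid\mathcal F,\alpha)\le L\prod_{i=1}^m\frac{2s_{i,b}}L.\tag{10}$$

Let $\delta_b=1-\mathrm H(z_b\mid\mathcal F,\alpha,Y_b)$. The pairs $(z_b,Y_b)$ and $(z_b,\Pi_b)$ determine each other, and $z_b$ is independent of $(\Pi_b,\mathcal F,\alpha)$. Therefore
$$\mathrm H(z_b\mid\mathcal F,\alpha,Y_b)=1+\mathrm H(\Pi_b\mid\mathcal F,\alpha)-\mathrm H(Y_b\mid\mathcal F,\alpha).$$
The last entropy is at most $L$, so $\delta_b$ is at most the right-hand side of (10). Also $0\le\delta_b\le1$, so $\delta_b\le\delta_b^{1/m}$. By the AM–GM inequality,
$$\delta_b\le\frac{2}{L^{1-1/m}}\cdot\frac1m\sum_{i=1}^ms_{i,b}.\tag{11}$$

For each $b$, the view is a function of $(\mathcal F,\alpha,Y_b)$ and the signs $(z_{b'})_{b'\ne b}$. Those signs are independent of $(z_b,\mathcal F,\alpha,Y_b)$. The chain rule now gives
$$\mathrm H(z\mid\mathcal V)\ge\sum_{b\in T}\mathrm H\bigl(z_b\mid\mathcal V,(z_{b'})_{b'\ne b}\bigr)\ge\gamma-\sum_{b\in T}\delta_b.\tag{12}$$

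It remains to average over $T$ and $\rho$. List the $B$ rows in a uniformly random order. Let $\iota_h$ be the mutual information between $sk(S_i)$ and the $h$-th listed row of $X_i$, given the earlier listed rows, averaged over the order and $\rho$.

The rows are independent, so conditioning on one more row cannot decrease this information. By the symmetry of the random order, $\iota_1\le\dots\le\iota_B$. Their sum is at most $\mathrm H(sk(S_i)\mid\rho)\le s$. Hence
$$\mathbf E_{T,\rho}\sum_{b\in T}s_{i,b}=\gamma\,\iota_\gamma\le\frac{\gamma s}{B-\gamma+1}\le\frac{2\gamma s}B.$$
Combining this with (11) and (12) proves Proposition (b). □

Under the hypotheses of Theorem 3, the sketches of Corollary 1 are therefore optimal up to a factor $2^{O(\sqrt{\log N})}\log U$.

### 4.5 Range Estimation

As in [4], range constraints can be reduced to point constraints. Let $\mathcal A\subseteq\{0\}\times\{0,\dots,N\}^{r-1}$ be any set of allowed offset vectors, chosen at query time. The number of tuples in $S_1\times\dots\times S_r$ whose offsets from the first element lie in $\mathcal A$ is $t_{\mathcal A}=\sum_{a\in\mathcal A}t(a)$.

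COROLLARY 2. *The sketches of Theorem 2 give an unbiased estimate of $t_{\mathcal A}$ with variance at most $|\mathcal A|\,(t_{\mathcal A}+|\mathcal A|)\,n/k$.*

PROOF. Sum the point estimates. The standard deviation of the sum is at most $\sum_{a\in\mathcal A}\sqrt{(t(a)+1)n/k}$. Apply the Cauchy–Schwarz inequality. □

We do not claim that this bound is optimal for range constraints.

## 5. APPLICATIONS

**Phrase query planning.** Sketch each positional inverted list once, using Theorem 2. The resulting index estimates the frequency of any pattern with at most $r$ keywords and offsets at most $N$. For a phrase query of this kind, it therefore estimates every intermediate result in every intersection order. With $r=3$, the index answers both pair and triple queries using $kN^{1/2+o(1)}$ words per keyword. Shifted copies need at least $N^{2/3}$ bottom-$k$ sketches per keyword for the same queries.

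**Top-K related keywords.** Fix $r-1$ keywords and the offsets of a phrase, and ask which keywords most often fill the remaining position. Suppose there are $V\ge2$ candidates, and all lists have size at most $n$. Take the median of $O(\log V)$ independent copies of the estimator. By Chebyshev's inequality, a Chernoff bound and a union bound, with probability at least $1-1/V$ every candidate with count $t$ is estimated within $2\sqrt{(t+1)n/k}$. Any two candidates whose error intervals are disjoint are then ranked correctly. This extends the related-keyword ranking of [4] to a context of several keywords, although all candidates are scanned.

## 6. CONCLUSIONS

In this paper, we determined the exponent of the space overhead caused by query-time gaps. For every fixed number $r\ge3$ of sets, it is $1-1/(r-1)$. The upper bound comes from random folding and from estimating false matches along lines. The lower bound holds for all sketches in the parameter range of Theorem 3, even when one of the sets is given in full.

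The results are asymptotic, and we report no experiments. They do not determine the overhead for two sets. It remains open whether the factor $2^{O(\sqrt{\log N})}$ can be removed, and whether queries can be answered in time nearly linear in the sketch size.
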